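# Geodesic Distances in Random Quantum Geometry: Fermi Seas and Bulk Eigenstates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real part of the quantum geometric tensor is a Riemannian metric on parameter space. We determine the distances that it defines in an individual sample of a linear family of $N\times N$ GUE Hamiltonians, parametrized by the sphere $S^D$, as $N\to\infty$. For a Fermi sea with Fermi level in the bulk, and any $D\le N^{2-\varepsilon}$, the distance between two given points is asymptotically that of a round sphere of radius $\rho_{\rm F}\sqrt{N\log(N/\sqrt D)}$. Here $\rho_{\rm F}$ is the density of states at the Fermi level. The convergence holds in probability, and is uniform over all pairs of points when $D\le2$. For a single bulk eigenstate and $\log^5N\le D\ll N$, the distance between two given points at a fixed nonzero angle is of order $\sqrt{N/D}$. The averaged metric instead predicts a radius $\rho_{\rm F}\sqrt{N\log N}$ in the first case and a radius of order $\sqrt N$ in the second. In both cases the distance is set by the typical eigenvalue of the metric, which can be much smaller than its mean eigenvalue.

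## I. INTRODUCTION

The quantum geometric tensor (QGT) assigns a Fubini–Study length to every path of Hamiltonians [1]. This length is the integrated energy uncertainty needed to carry an eigenstate along the path [2], and it enters the cost of eigenpath traversal [3]. Shortest paths have therefore been proposed as protocols for state preparation [4].

For random Hamiltonians, earlier work concerns mainly the tensor at one point. The distributions of the fidelity susceptibility and of few-parameter tensors were studied in Refs. [5–8]. Jiang and Zhou [9] considered an arbitrary number $D$ of parameters and stressed that the QGT eigenvalues contain an anisotropy which the trace misses. Global information is available for the averaged metric. Sharipov *et al.* [10] found a hemisphere of radius $\sqrt{(N-1)/2}$ for $D=2$, and the mean metric computed in Ref. [9] has the same radius for every $D$.

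An individual sample need not resemble its average, because a path can turn into directions in which the metric is small. Such soft directions were exploited for spin chains in Ref. [11]. To know how much they can save, one must control all paths at once. The closest rigorous results known to us are the eigenvector decorrelation bounds of Ref. [12]. They concern given pairs of Hamiltonians and hold up to factors $N^{o(1)}$. They do not cover the exponentially many Hamiltonians available when $D$ is large.

Here we solve the shortest-path problem in the bulk of the GUE spectrum for two kinds of states. For a Fermi sea we obtain the limiting geometry, including its exact radius. For a single eigenstate we obtain upper and lower bounds of the same order when $\log^5N\le D\ll N$.

Section II defines the model. Sections III and IV give the results for the Fermi sea and for a single eigenstate, and Sec. V relates them to the eigenvalues of the metric. Section VI lists what remains open. The proofs are in Appendices A–E.

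## II. MODEL AND GEODESIC DISTANCE

Let $H_0,\dots,H_D$ be independent $N\times N$ GUE matrices with density proportional to $\exp(-\frac N2\mathrm{tr}H^2)$, and put
$$H(y)=\sum_{\alpha=0}^Dy_\alpha H_\alpha .\tag{1}$$
Positive rescaling does not change eigenstates, so we take $y\in S^D$. The affine family of Ref. [9] is the hemisphere $y_0>0$. We write $\theta(y,y')$ for the angle between two points, and $E_1\le\dots\le E_N$ for the levels of $H(y)$.

Fix $\kappa>0$ and let $\kappa N\le n\le(1-\kappa)N$. For a tangent vector $v\perp y$, the metrics of the $n$-particle Fermi sea and of the $n$th eigenstate are
$$g^{\rm F}(v,v)=\sum_{i\le n<j}\frac{|\langle i|H(v)|j\rangle|^2}{(E_j-E_i)^2},\qquad g^{(n)}(v,v)=\sum_{j\ne n}\frac{|\langle n|H(v)|j\rangle|^2}{(E_j-E_n)^2}.\tag{2}$$
Each is defined where its denominators are nonzero. Let $d_{\rm F}(y,y')$ and $d_n(y,y')$ be the infima of $\int\sqrt{g(\dot y,\dot y)}\,dt$ over Lipschitz paths from $y$ to $y'$ in the corresponding set. In particular, paths may not pass through a degeneracy of the state.

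Let $\rho(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}$. Define $\gamma$ by $\int_{-2}^\gamma\rho=n/N$, and set $\rho_{\rm F}=\rho(\gamma)$ and $L=\log N$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$. The constants $c,C>0$ depend only on $\kappa$ and on the exponent $\varepsilon$ below.

## III. EXACT ASYMPTOTIC DISTANCE FOR THE FERMI SEA

**Theorem 1.** *Fix $\kappa,\varepsilon>0$. Let $\kappa N\le n\le(1-\kappa)N$ and $1\le D\le N^{2-\varepsilon}$, and put*
$$R_{\rm F}=\rho_{\rm F}\sqrt{N\log(N/\sqrt D)} .\tag{3}$$

*(i) W.o.p., simultaneously for all $y,y'$,*
$$d_{\rm F}(y,y')\ge\Big(1-C\frac{\log L}{L}\Big)R_{\rm F}\,\theta(y,y').$$

*(ii) For any deterministic $y,y'$, which may depend on $N$,*
$$d_{\rm F}(y,y')/R_{\rm F}-\theta(y,y')\longrightarrow0\quad\text{in probability}.$$

*(iii) For $D\le2$, the supremum of the absolute difference in (ii) over all $y,y'$ tends to zero in probability. Thus $(S^D,d_{\rm F}/R_{\rm F})$ converges to the unit sphere in the Gromov–Hausdorff sense.*

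The logarithm is that of the orthogonality catastrophe [13]: every octave of particle–hole energies contributes equally to Eq. (2). The octaves above $\sqrt D/N$ contain more than $D$ transitions. Their contribution turns out to be isotropic at every point, so no path can avoid it.

The lower octaves can be avoided. The controls transverse to a great circle can synthesize a prescribed perturbation, at the price of additional GUE noise. We use this to hold open a gap of $\sqrt D/L$ level spacings, up to a constant, along the whole path. For $D=N^a$, the distance is therefore smaller than the prediction of the averaged metric by exactly $\sqrt{1-a/2}$. The proof is in Appendix B.

## IV. DISTANCE FOR A SINGLE BULK EIGENSTATE

**Theorem 2.** *Fix $\kappa>0$. Let $\kappa N\le n\le(1-\kappa)N$ and $L^5\le D\le N$.*

*(i) W.o.p., simultaneously for all $y,y'$,*
$$d_n(y,y')\ge c\sqrt{N/D}\;\theta(y,y')-C\log(2N/D).\tag{4}$$

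*(ii) For any deterministic $y,y'$, w.o.p.,*
$$d_n(y,y')\le C\sqrt{N/D}\;\theta(y,y')+C.\tag{5}$$

The lower bound must exclude long chains of exceptionally soft points. We show that a large overlap between eigenstates at angle $\theta$ costs a factor $e^{-cN\theta^2}$, and that these costs multiply along a path. The multiplication follows from a quantitative form of Oppenheim's determinant inequality [14]. We then count paths, as in first-passage percolation [15]. Each step has $e^{O(D)}$ choices, so a step of unit quantum length advances only $O(\sqrt{D/N})$ on average. This is done in Appendix C.

For the upper bound, we use the controls to cancel the couplings of the state to the nearest $cD$ levels. One further degree of freedom, the energy, keeps it at the $n$th place in the spectrum. Appendix D shows that a given ball of angular radius $c\sqrt{D/N}$ then has bounded quantum diameter w.o.p.

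## V. RELATION TO THE EIGENVALUES OF THE METRIC

By rotation invariance, the averaged metric is round, with squared radius $\mathbb E\,\mathrm{tr}\,g/D$. The true distances follow a different statistic.

**Proposition 3.** *Fix a point of $S^D$.*

*(i) Under the assumptions of Theorem 1, $\mathbb E\,\mathrm{tr}\,g^{\rm F}/D=(1+o(1))\rho_{\rm F}^2N\log N$. With probability tending to one, all but $o(D)$ eigenvalues of $g^{\rm F}$ equal $(1+o(1))R_{\rm F}^2$.*

*(ii) Under the assumptions of Theorem 2, with $D\le N/4$, the mean $\mathbb E\,\mathrm{tr}\,g^{(n)}/D$ is of order $N$. W.o.p., the median eigenvalue of $g^{(n)}$ is of order $N/D$.*

The proof is in Appendix E. The anisotropy emphasized in Ref. [9] thus has a global consequence: the stiff directions contribute to the trace, but shortest paths avoid their cost.

## VI. CONCLUSION AND DISCUSSION

We have found the asymptotic distances of a bulk GUE Fermi sea for $D\le N^{2-\varepsilon}$. We have also found the order of the distance for a bulk eigenstate when $\log^5N\le D\ll N$. In the latter case, $D$ generic controls shorten the distance by a factor of order $\sqrt D$ relative to the averaged metric, and no path does better.

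Several statements are not proved here. For a single eigenstate we obtain neither a sharp constant nor convergence to a sphere. For $D<L^5$, embedding in a larger family gives Eq. (4) only with $D$ replaced by $L^5$. Apart from Theorem 1(iii), our upper bounds concern given pairs of points and do not determine the diameter. Other symmetry classes and non-Gaussian ensembles also remain open.

## APPENDIX A: UNIFORM SPECTRAL ESTIMATES

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms. For orthonormal $y,v_1,\dots,v_D$, the matrices $H(y),H(v_1),\dots,H(v_D)$ are independent GUE matrices.

W.o.p. all $\|H_\alpha\|\le3$. On this event the resolvent expressions below are $N^C$-Lipschitz in their arguments. Extending a bound "by a net" means taking a union bound over $N^{CD}$ points, or over $N^C$ points on a given circle.

### 1. Counting function and determinant

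Let $U(z)=\int\log|x-z|\rho(x)dx$. Recall that $U(E)=E^2/4-1/2$ for $|E|\le2$.

**Lemma A1.** *Let $D\le N^2$. There is an event $\mathcal R$ of overwhelming probability on which*
$$\Big|\#\{j:E_j(y)\le x\}-N\!\int_{-\infty}^x\!\rho\Big|+\big|\log|\det(H(y)-z)|-NU(z)\big|\le C\sqrt D\,L^2$$
*for all $y\in S^D$, all real $x$, and all $z$ with $|\mathrm{Re}\,z|\le2$ and $\mathrm{Im}\,z\ge N^{-2}$.*

*Proof.* We follow the loop-equation argument of Ref. [16]. Put $\eta=\mathrm{Im}\,z$, $s=N^{-1}\mathrm{tr}(H(y)-z)^{-1}$ and $P=s^2+zs+1$. Gaussian integration by parts and $\mathrm{tr}|H-z|^{-3}\le N\,\mathrm{Im}\,s/\eta^2$ give
$$\mathbb E|P|^{2q}\le2\xi^2\,\mathbb E\big[|P|^{2q-2}|2s+z|\,\mathrm{Im}\,s\big],\qquad \xi=\frac{\sqrt q}{N\eta}.$$
Write $P=(s-s_0)(s-s_0^{-1})$, where $s_0$ is the Stieltjes transform of $\rho$. Put $\Lambda=|s-s_0|$ and $b=|z^2-4|^{1/2}$.

Since $\mathrm{Re}(z^2-4)\le0$, we have $|s-s_0^{-1}|\ge\mathrm{Im}\,s+b/3$. Hence $|P|$ is comparable to $\Lambda(\Lambda+b)$, and $|2s+z|\,\mathrm{Im}\,s\le C(|P|+b^2)$. Hölder's inequality gives $\|P\|_{L^{2q}}\le C\xi(\xi+b)$. Thus $\Lambda\le C\xi$ with probability at least $1-e^{-q}$.

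Take $q=\lceil DL^2\rceil$. By a net, the bound holds for all $y$ and all the stated $z$ with $\eta\le N^3$. For larger $\eta$ we have $\Lambda\le CN^2/\eta^2$. Integration in $\eta$ yields
$$\Big|\sum_j\log(E_j-z)-N\int\log(x-z)\rho(x)dx\Big|\le C\sqrt q\,L .$$
The real part is the determinant bound.

The imaginary part at $z=x+iN^{-2}$ gives the counting bound for $|x|\le2$. Indeed, at most $2\,\mathrm{Im}\,s(x+i/N)\le C\sqrt q$ levels lie within $1/N$ of $x$, and the other levels contribute a total error $O(1)$. For $|x|>2$, use monotonicity. ∎

We use two consequences on $\mathcal R$. First, $|s(\gamma+i\eta)|\le C$ whenever $N\eta\ge\sqrt DL^2$. Second, for $D\le N^{2-\varepsilon}$, both $E_n$ and $E_{n+1}$ are within $C\sqrt DL^2/N$ of $\gamma$. On a given great circle, these statements hold with $D=1$.

### 2. Derivatives of the resolvent

For $1\le m\le N$, define
$$\Gamma=m/N,\qquad\ell=\sqrt\Gamma,\qquad G_\eta(H)=(H-\gamma-i\eta)^{-1},\qquad\mathcal G=\Gamma G_\Gamma .\tag{A1}$$

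**Lemma A2.** *Condition on $H=H(y)$ with $|s(\gamma+i\Gamma)|\le C$. Let dots denote derivatives along a given unit-speed great circle through $y$. Then $\|\mathcal G\|\le1$ and $\|\mathcal G\|_2^2\le Cm$. For every $p\ge1$, the following bounds hold in conditional $L^p$ norm:*
$$\ell\|\dot{\mathcal G}\|+\ell^2\|\ddot{\mathcal G}\|\le C(1+p/m),\qquad\|\dot{\mathcal G}\|_2\le C\sqrt N(1+\sqrt p/m).$$

*Proof.* We have $\|\mathcal G\|_2^2=m\,\mathrm{Im}\,s$. The matrix $W=\dot H/\ell$ is an independent GUE matrix with entry variance $1/m$, and
$$\ell\dot{\mathcal G}=-\mathcal GW\mathcal G,\qquad\ell^2\ddot{\mathcal G}=2\mathcal Q(W,W)+\mathcal GH\mathcal G,\qquad\mathcal Q(W,W')=\mathcal GW\mathcal GW'\mathcal G .$$
For fixed $A,B$, Chevet's inequality and Gaussian concentration [17] give, in $L^p$,
$$\begin{aligned}\|AWB\|&\le Cm^{-1/2}\big(\|A\|_2\|B\|+\|A\|\|B\|_2+\sqrt p\,\|A\|\|B\|\big),\\ \|AWB\|_2&\le Cm^{-1/2}\big(\|A\|_2\|B\|_2+\sqrt p\,\|A\|\|B\|\big).\end{aligned}\tag{A2}$$
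This proves the bounds on $\dot{\mathcal G}$.

Both $\mathcal GH\mathcal G$ and $\mathbb E\mathcal Q(W,W)=s\mathcal G^2$ are bounded. Let $W'$ be an independent copy of $W$, and put $W_\pm=(W\pm W')/\sqrt2$. By Jensen's inequality, it remains to bound
$$\mathcal Q(W,W)-\mathcal Q(W',W')=\mathcal Q(W_+,W_-)+\mathcal Q(W_-,W_+).$$
Since $W_\pm$ are independent, Eq. (A2) with $A=\mathcal G$ and $B=\mathcal GW_\mp\mathcal G$ completes the proof. ∎

### 3. Inverse spacings

**Lemma A3.** *At a given point, for $i\le n\le j$ with $i<j$,*
$$\|(E_j-E_i)^{-2}\|_{L^{5/4}}\le CN^2/(j-i)^2 .$$

*Proof.* Each individual bulk gap of the GUE, divided by the local mean spacing, converges in law to the Gaudin distribution, uniformly in its index [18]. Hence $\mathbb E(E_j-E_i)\ge c(j-i)/N$.

The joint density of the ordered levels remains log-concave after division by $(E_j-E_i)^2$. By Prékopa's theorem, $E_j-E_i$ has density $x^2\varphi(x)$ with $\varphi$ log-concave. For such $\varphi$, the function
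$$a\mapsto\int_0^\infty x^a\varphi(x)dx\Big/\int_0^\infty x^ae^{-x}dx$$
is log-concave on $a>-1$ [19]. Comparing $a=-\frac12,2,3$ gives $\mathbb E(E_j-E_i)^{-5/2}\le C[\mathbb E(E_j-E_i)]^{-5/2}$. ∎

## APPENDIX B: PROOF OF THEOREM 1

### 1. Far transitions and the lower bound

Put $\Gamma_+=\sqrt DL^3/N$. Let $\chi$ vanish below $\Gamma_+$, equal one above $2\Gamma_+$, and be linear in between. Define
$$g^{\rm far}(v,v)=\sum_{i,j}\omega_{ij}|\langle i|H(v)|j\rangle|^2,\qquad\omega_{ij}=\frac{\chi(\gamma-E_i)\chi(E_j-\gamma)}{(E_j-E_i)^2}.$$
On $\mathcal R$, the remainder $g^{\rm near}=g^{\rm F}-g^{\rm far}$ is nonnegative. It involves only pairs with at least one level within $2\Gamma_+$ of $\gamma$.

Integration by parts against the counting function gives, on $\mathcal R$,
$$\sum\omega_{ij}=N^2\big[\rho_{\rm F}^2\log(1/\Gamma_+)+O(1)\big],\qquad\sum\omega_{ij}^2\le CN^2/\Gamma_+^2,\qquad\omega_{ij}\le\Gamma_+^{-2}.$$
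Given $H(y)$ and a unit $v\perp y$, the variables $N|\langle i|H(v)|j\rangle|^2$, $i<j$, are independent standard exponentials. By Bernstein's inequality, $g^{\rm far}(v,v)$ is within $N$ of its conditional mean, except with probability $2e^{-cDL^6}$.

This form is $N^C$-Lipschitz in $(y,v)$, because it equals
$$\int_0^\infty t\,\mathrm{tr}[H(v)f_t(\gamma-H)H(v)f_t(H-\gamma)]\,dt,\qquad f_t(x)=\chi(x)e^{-tx}.$$
By a net, w.o.p., for all $y$ and all unit $v\perp y$,
$$g^{\rm far}(v,v)=R_{\rm F}^2+O(N\log L).\tag{B1}$$
Since $R_{\rm F}^2\ge cNL$, this proves part (i).

We also need two bounds on the remainder. Lemma A2 with $m=N\Gamma_+$ and $p=m^2$, followed by a net, gives $\Gamma_+\|G_{\Gamma_+}H(v)G_{\Gamma_+}\|_2\le C\sqrt N|v|$ everywhere. Comparing coefficients term by term, we obtain
$$g^{\rm near}(v,v)\le CN|v|^2\,\Gamma_+^2/(E_{n+1}-E_n)^2 .\tag{B2}$$
Next suppose that $\Gamma\le\Gamma_+$ and $[\gamma-c\Gamma,\gamma+c\Gamma]\subset(E_n,E_{n+1})$. Then
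$$g^{\rm near}(v,v)\le C\sum_{k\ge0:\ \eta=2^k\Gamma\le2\Gamma_+}\eta^2\|G_\eta H(v)G_\eta\|_2^2 .\tag{B3}$$
To see this, use for each pair the term with $\eta$ comparable to $\min(|E_i-\gamma|,|E_j-\gamma|)$.

### 2. Upper bound for $D<L^8$

On $\mathcal R$, near pairs satisfy $\min(n-i,j-n)\le CN\Gamma_+$. Lemma A3 and Minkowski's inequality give, for fixed $y$ and unit $v$,
$$\|1_{\mathcal R}\,g^{\rm near}(v,v)\|_{L^{5/4}}\le CN\log L .\tag{B4}$$
Degeneracies have codimension three, so a given great circle almost surely avoids them. Equations (B1) and (B4), applied to the arc from $y$ to $y'$, prove part (ii).

For $D\le2$ there are almost surely no degeneracies on the sphere. With probability tending to one, the $L^{5/2}(S^D)$ norm of $\sqrt{\mathrm{tr}\,g^{\rm F}}$ is at most $CR_{\rm F}$. Morrey's inequality, applied to $d_{\rm F}(y,\cdot)$, then gives $d_{\rm F}\le CR_{\rm F}\theta^{1/5}$ everywhere. Part (ii) on a fine finite net now proves part (iii).

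### 3. A slowly varying perturbation that opens a gap

Let $D\ge L^8$, and use Eq. (A1) with $m=\sqrt D/L\ge L^3$. By rotation invariance, take the arc to be $y^0(t)=(\cos t,\sin t)$ in the first two coordinates, with $0\le t\le\theta$. By the triangle inequality we may assume $\theta\ge\ell$. Put $B_t=H(y^0(t))$, $\mathcal G_t=\mathcal G(B_t)$ and
$$A_t=\frac2\pi\arctan\frac{B_t-\gamma}\Gamma=\frac2\pi\int_\Gamma^\infty\mathrm{Re}\,G_\eta(B_t)\,d\eta .$$
Lemmas A1 and A2 on the circle give $\|\dot G_\eta\|\le C\eta^{-3/2}$ for $\Gamma\le\eta\le1$. For $\eta\ge1$ we have $\|\dot G_\eta\|\le C\eta^{-2}$. Hence, w.o.p., for all $t$,
$$\|\mathcal G_t\|_2^2\le Cm,\qquad\|\dot{\mathcal G}_t\|+\|\dot A_t\|\le C/\ell .\tag{B5}$$

Divide the arc into intervals of length between $\delta\ell/2$ and $\delta\ell$, where $\delta$ is a small constant. At each node set $J_t=1-2\Pi_t$, where $\Pi_t$ projects on the lowest $n$ levels of $B_t$. By Lemma A1, $\|J_tA_t-|A_t|\|=o(1)$ at the nodes.

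Let $J,J'$ belong to consecutive nodes. The projections have equal rank, so $J'=e^ZJ$ with $Z^\dagger=-Z$, $ZJ=-JZ$ and $\|Z\|\le\pi$. Interpolate by the Grassmannian geodesic $J_t=e^{sZ}J$, where $s\in[0,1]$ is affine in $t$.

For $t$ in this interval, Eq. (B5) and the inequality $\||A|-|A'|\|\le\|A^2-A'^2\|^{1/2}$ show that $JA_t$ and $J'A_t$ are within $C\sqrt\delta$ of $|A_t|$. Moreover $(J_t-J)^2\le(J'-J)^2$, so $\|(J_t-J)A_t\|\le\|(J'-J)A_t\|$. Therefore
$$\|J_tA_t-|A_t|\|+\|[J_t,A_t]\|\le C\sqrt\delta .\tag{B6}$$

Define $X_t=\mathcal G_tJ_t\mathcal G_t^\dagger$. We claim that, for small $\delta$,
$$\mathrm{dist}\big(\gamma,\mathrm{spec}(B_t+\Gamma X_t)\big)\ge c\Gamma .\tag{B7}$$
Put $x=(B_t-\gamma)/\Gamma$, $T=(A_t/x)^{1/2}$ and $\Phi=T\mathcal G_t$. Then $\|T\|\le1$, and
$$T(x+X_t)T=A_t+\Phi J_t\Phi^\dagger .$$
Here $\Phi$ is a fixed continuous function of $A_t$ on $[-1,1]$, and this function is nonzero at zero. By Eq. (B6) and polynomial approximation, $J_t(A_t+\Phi J_t\Phi^\dagger)$ is arbitrarily close to $|A_t|+|\Phi|^2\ge c$ when $\delta$ is small. Thus $\|(x+X_t)^{-1}\|\le C$, which is Eq. (B7).

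We now fix $\delta$. By Eq. (B5),
$$\|X_t\|\le1,\qquad\|X_t\|_2\le C\sqrt m,\qquad\|\dot X_t\|_2\le C\sqrt N .\tag{B8}$$

### 4. Realization by the transverse controls

The matrices $X_t$ depend only on $H_0$ and $H_1$. With $\sigma=\ell/\sqrt L$, define
$$w_\alpha(t)=\frac{N\Gamma}{D-2}\,\mathrm{tr}(H_\alpha X_t)\quad(3\le\alpha\le D),$$
$$\zeta(t)=\big(0,0,\sqrt{\sigma^2-|w(t)|^2},w(t)\big),\qquad y(t)=\sqrt{1-\sigma^2}\,y^0(t)+\zeta(t).$$

Fix $t$, and let $\mathcal X$ be the real span of $X_t$ and $\dot X_t$, using a one-sided derivative at a node. Given $H_0,H_1$, the projections of the matrices $\sqrt NH_\alpha$, $\alpha\ge3$, onto $\mathcal X$ are independent standard Gaussian vectors. W.o.p. their empirical covariance is $1+O(L/\sqrt D)$. Equation (B8) then gives $|w|\le C\ell/L$ and $|\dot\zeta|\le C/L$. In particular, $\zeta$ is well defined.

The vectors $\zeta$ and $\dot\zeta$ are orthogonal. They do not depend on the components of the $H_\alpha$, $\alpha\ge2$, orthogonal to $\mathcal X$. Completing those components by auxiliary independent Gaussians in $\mathcal X$, we obtain w.o.p.
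$$H(\zeta)=\sigma\tilde H+\Gamma X_t+o(\Gamma),\qquad H(\dot\zeta)=|\dot\zeta|\tilde H'+M',\qquad\|M'\|_2\le C\Gamma\sqrt N.\tag{B9}$$
Here $B_t,\dot B_t,\tilde H,\tilde H'$ are independent GUE matrices. The error in the first formula has norm at most $C\Gamma\sqrt m\,L/\sqrt D+C\sigma L/\sqrt N=o(\Gamma)$.

Thus $H(y(t))=B'+M$, where $B'=\sqrt{1-\sigma^2}B_t+\sigma\tilde H$ and $M=\Gamma X_t+o(\Gamma)$. Equation (B5) for the circle spanned by $B_t$ and $\tilde H$ gives $\|\mathcal G(B')-\mathcal G(B_t)\|\le C\sigma/\ell=o(1)$. The resolvent identities
$$G(B+M)=[1-G(B+M)M]\,G(B)=G(B)\,[1-MG(B+M)]\tag{B10}$$
imply, for $\|M\|\le2\Gamma$,
$$\|\mathcal G(B'+M)-\mathcal G(B_t+M)\|\le9\|\mathcal G(B')-\mathcal G(B_t)\| .\tag{B11}$$
The spectra of two normal matrices differ by at most the norm of their difference. Hence the gap (B7) persists for $H(y(t))$.

Since $B'$ is independent of $\dot B_t$ and $\tilde H'$, Eqs. (B9), (B10) and Lemma A2 also give, w.o.p., for each $\eta$ in Eq. (B3),
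$$\eta\|G_\eta H(\dot y)G_\eta\|_2\le9\eta\sum_{V=\dot B_t,\tilde H'}\|G_\eta(B')VG_\eta(B')\|_2+\|M'\|_2/\eta\le C\sqrt N .\tag{B12}$$
By a net, the gap and the bound on $w$ hold for all $t$. By Fubini's theorem, w.o.p. the bounds on $\dot\zeta$ and Eq. (B12) fail only on a set of $t$ of measure below any fixed power of $1/N$. The velocity and, by Eq. (B2), the metric are polynomially bounded there.

We check below that the open gap is the $n$th gap. Equation (B3) has $O(\log L)$ terms, so Eqs. (B1) and (B12) then bound the length of $y(t)$ by $(1+o(1))R_{\rm F}\theta$.

### 5. The two ends

Join $y^0(0)$ to $y(0)$ by $y_s=\sqrt{1-s^2\sigma^2}\,y^0(0)+s\zeta(0)$, with $0\le s\le1$. Let $E_*=\gamma+o(\Gamma)$ be the midpoint of the $n$th gap of $B_0$.

The matrix $X_0$ commutes with $B_0$ and pushes every level away from $E_*$. Hence $B_0+s\Gamma X_0$ has no level within $s\Gamma/2$ of $E_*$. Apply Eqs. (B9) and (B11), with errors now $o(s\Gamma)$. They show that $H(y_s)$ has no level within $cs\Gamma$ of $E_*$. By continuity, exactly $n$ levels lie below the gap, both here and along $y(t)$.

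By Lemma A3, the initial gap exceeds $N^{-2}$ with probability tending to one. It then remains of at least this order for $s\le N^{-10}$. Equations (B1) and (B2) bound the length of this segment by
$$C\sigma\big(R_{\rm F}+\sqrt N\,L\,\Gamma_+/\Gamma\big)=o(R_{\rm F}),$$
because $\sigma\le N^{-\varepsilon/4}$ and $\Gamma_+/\Gamma=L^4$. The other end is identical. This proves part (ii). ∎

## APPENDIX C: LOWER BOUND IN THEOREM 2

In Appendices C and D we use Eq. (A1) with $m=\epsilon_0D$. The small constant $\epsilon_0$ is fixed in Appendix D. Since $D\ge L^5$, the error in Lemma A1 is $o(m)$. In particular, $E_n(y)=\gamma+o(\Gamma)$ everywhere on $\mathcal R$.

### 1. A determinant inequality

For $y_1,\dots,y_k\in S^D$, put $Y_{ij}=y_i\cdot y_j$. The symbol $\circ$ denotes the entrywise product.

**Lemma C1.** *Let $u_1,\dots,u_k$ be linearly independent unit vectors, with Gram matrix $Q$ and Gram–Schmidt basis $e_1,\dots,e_k$. There are $w_i\ge0$ such that*
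$$\sum_iw_i\le\log\frac{\det(Q\circ Y)}{\det Q},\qquad|\langle e_i,u_j\rangle|^2\sin^2\theta(y_i,y_j)\le w_i\quad\text{for all }i,j.$$

*Proof.* Let $\vartheta_1,\dots,\vartheta_k$ be the principal angles between $\mathcal V=\mathrm{span}(u_j\otimes y_j)$ and $\mathrm{span}(e_i\otimes y_i)$. The matrix $\langle e_i\otimes y_i,u_j\otimes y_j\rangle$ is triangular, and its determinant has squared modulus $\det Q$. The vectors $u_j\otimes y_j$ have Gram matrix $Q\circ Y$. Hence
$$\prod_i\cos^2\vartheta_i=\det Q/\det(Q\circ Y).$$
Let $\Pi_i$ project on $e_i\otimes y_i^\perp$, and put $w_i=\|\Pi_i\Pi_{\mathcal V}\|_2^2$. Then $\sum w_i=\sum\sin^2\vartheta_i\le-\sum\log\cos^2\vartheta_i$. The second claim is the inequality $\|\Pi_i(u_j\otimes y_j)\|^2\le w_i$. ∎

### 2. Gaussian probes

A *probe* at $y$ is a vector $\phi=G_\Gamma(H(y))\xi$. Here $\xi$ is an independent complex Gaussian vector with density $(N/\pi)^Ne^{-N|\xi|^2}$. Define
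$$\mathcal F(Q)=\log\det(1+Q\circ Y)-\log\det Q .$$
This dominates the logarithm in Lemma C1, which is unchanged when the vectors are rescaled.

**Lemma C2.** *Let $Q$ be the Gram matrix of independent probes at $k\le2L$ given points. For $t\ge0$,*
$$\mathbb P(\mathcal R,\ \mathcal F(Q)\ge t)\le e^{Ckm-cNt}.$$

*Proof.* For $z=E+i\eta$ and a set $\mathcal A$ of positive matrices, put
$$\mathcal Z(\mathcal A)=(N/\pi)^{Nk}\int_{Q\in\mathcal A}\mathbb E\,e^{-N\sum_i|(H(y_i)-z)\phi_i|^2}\prod_id\phi_i .$$
As in Ref. [20], we pass to an integral over $Q$. Split each $H_\alpha$ into blocks relative to the span of the $\phi_i$. The off-diagonal blocks contribute $\det(1+Q\circ Y)^{-(N-k)}$.

The $k\times k$ diagonal blocks contribute $a(Q)e^{-NE^2\mathcal M(Q)}$. Here $a(Q)\in(0,1]$ is the Gaussian determinant factor, and
$$\mathcal M(Q)=\min_{h_\alpha=h_\alpha^\dagger}\Big[\frac12\sum_\alpha\|h_\alpha\|_2^2+\sum_i\Big|\Big(\sum_\alpha y_{i\alpha}h_\alpha-1\Big)q_i\Big|^2\Big],$$
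where the $q_i$ are the columns of $Q^{1/2}$. Both $a$ and $\mathcal M$ are continuous and independent of $N$. Including the Wishart Jacobian, we find
$$\mathcal Z(\mathcal A)=\frac{N^{Nk}}{\pi^{k(k-1)/2}\prod_{j=1}^k(N-j)!}\int_{\mathcal A}a(Q)\,e^{-(N-k)\mathcal F-NE^2\mathcal M-N\eta^2\mathrm{tr}Q}\,dQ .\tag{C1}$$
The prefactor is $e^{Nk}N^{O(k^2)}$.

We first deduce the deterministic inequality
$$\mathcal F(Q)+4\mathcal M(Q)\ge2k .\tag{C2}$$
For this step only, fix $k$, the points and $z=2+i\eta$, and let $N\to\infty$ in Eq. (C1). The total mass is
$$\mathbb E\prod_i|\det(H(y_i)-z)|^{-2}\le\mathbb E|\det(H_0-z)|^{-2k}=e^{-2kNU(z)+o(N)}.$$
The equality follows from the semicircle law and Gaussian concentration, since $\log|\det(H_0-z)|$ is sub-Gaussian with variance parameter $\eta^{-2}$. Restricting Eq. (C1) to small neighborhoods of any given $Q$ gives
$$\mathcal F+4\mathcal M+\eta^2\mathrm{tr}Q\ge k+2kU(z).$$
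Letting $\eta\to0$ proves Eq. (C2).

Now take $z=\gamma+i\Gamma$. The conditional density of each probe contains the additional factor $|\det(H(y_i)-z)|^2$. On $\mathcal R$ this is at most $\exp[N(\gamma^2/2-1)+Cm]$. By Eq. (C2),
$$(N-k)\mathcal F+N\gamma^2\mathcal M\ge Nk\gamma^2/2+\big[N(1-\gamma^2/4)-k\big]\mathcal F .$$
The terms proportional to $Nk$ cancel, and the bracket is at least $cN$. Finally, $\int e^{-N\Gamma^2\mathrm{tr}Q}dQ\le N^{Ck^2}\le e^{km}$. ∎

### 3. Probes detect eigenstates

The spherical Laplacian $\Delta\mathcal G$ is a sum of $D$ second derivatives, which are independent given $H(y)$. By Lemma A2, each satisfies $\mathbb E\exp(cm\ell^2\|\ddot{\mathcal G}\|)\le e^{Cm}$. Therefore
$$\|\Delta\mathcal G\|\le CD/\ell^2\tag{C3}$$
fails with conditional probability at most $e^{-mD}$. By a net it holds everywhere w.o.p. We include this property in $\mathcal R$.

**Lemma C3.** *On $\mathcal R$, let $u$ be the $n$th eigenvector at any point $p$, and let $\theta(p,\hat p)\le\ell$. Choose $y$ uniformly in the cap of radius $2\ell$ about $\hat p$, and take a probe $\phi$ at $y$. With conditional probability at least $e^{-CD}$, the Fubini–Study angle between $\phi$ and $u$ is at most $\arcsin\frac1{10}$.*

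*Proof.* The matrix $S=1+2i\mathcal G$ is unitary. Thus
$$f(y)=\tfrac12|S(y)u-S(p)u|^2=1-\mathrm{Re}\langle S(p)u,S(y)u\rangle$$
is nonnegative, vanishes at $p$, and satisfies $\Delta f\le CD/\ell^2$. Its mean $\bar f(r)$ at angle $r$ from $p$ obeys
$$\bar f'(r)\le\frac{CD}{\ell^2\sin^{D-1}r}\int_0^r\sin^{D-1}x\,dx\le\frac C{\ell^2}\tan r .$$
Hence $|\mathcal G(y)u-\mathcal G(p)u|\le1/40$ on half of a cap of radius $c\ell$ about $p$. This is a fraction at least $e^{-CD}$ of the sampling cap. Note that $\mathcal G(p)u=\omega u$ with $|\omega|\ge1/2$.

Write $\sqrt N\xi=\beta u+\xi^\perp$ with $\xi^\perp\perp u$. With probability at least $1/2$, we have $|\mathcal G(y)\xi^\perp|\le C_1\sqrt m$. Independently, $|\beta|\ge40C_1\sqrt m$ with probability $e^{-Cm}$. On these events, $|\mathcal G(y)\sqrt N\xi-\beta\omega u|\le|\beta\omega|/10$. ∎

### 4. Counting paths

Put $K=\lceil\log(1/\ell)\rceil$, and let $A$ be a large constant. We may assume $AK\ell\le1/2$, since otherwise $N/D$ is bounded and Eq. (4) is trivial.

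We prove that w.o.p. no path of quantum length at most $K/2$ reaches angle $AK\ell$ from its starting point. Cutting an arbitrary path into pieces of length $K/2$ then gives $d_n\ge\theta/(2A\ell)-K/2$, which is Eq. (4).

**Selection of steps.** Suppose that such a path exists, and stop it when it first reaches this angle. Choose points $p_0,\dots,p_K$ from its start to its end, at successive quantum distances at most $1/2$. Put $t_j=\theta(p_0,p_j)/\ell$. Let $s_j\ge1$ be the least power of two that is at least $\theta(p_{j-1},p_j)/\ell$.

Call step $j$ *dominant* if no step $i$ has both $s_i>s_j$ and $|t_i-t_j|\le20s_i^2$. For each size $s$, select a maximal set of dominant steps of that size whose values $t_j$ differ pairwise by more than $20s^2$. The selected steps have three properties.

(a) Distinct selected steps satisfy $|t_a-t_b|>20\max(s_a,s_b)^2$. This follows from the definition.

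(b) We have $\sum_as_a^2\ge cAK$. Indeed, from any step, pass to successively larger steps until a dominant one is reached. This shows that each $t_j$ lies within $Cs_a^2$ of some selected $t_a$ with $s_a\ge s_j$. The intervals $[t_j-s_j,t_j+s_j]$ cover $[0,AK]$.

(c) For selected $a<b$, we have $\theta(p_a,p_b)\le(b-a)^2s_a\ell$. Indeed, let $i$ be a largest step in $(a,b]$. If $s_i>s_a$, dominance gives $20s_i^2<|t_i-t_a|\le(b-a)s_i$, so $s_i\le b-a$.

**Number of records.** Fix a maximal $\ell$-separated subset of $S^D$. For $r\ge1$, a cap of radius $r\ell$ contains at most $(Cr)^D$ of its points. The *record* of the path consists of the selected indices, their sizes, and net points within $\ell$ of $p_{a-1}$ and $p_a$ for each selected $a$.

There are at most $e^{KD}$ choices of indices and sizes. The first net point has at most $(C/\ell)^D\le e^{CKD}$ choices. By (c), the number of records with given indices and sizes is therefore at most
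$$\exp\Big[CD\Big(K+\sum_a\log s_a\Big)\Big].\tag{C4}$$

**Probability of a record.** Fix a possible record. Near each of its net points, independently sample a point and a probe as in Lemma C3. Let $\mathcal S$ be the event that the two normalized probes of every selected step have squared overlap at least $1/2$.

Suppose that $\mathcal R$ holds and some path has this record. Since $\frac12+2\arcsin\frac1{10}<\frac\pi4$, Lemma C3 shows that $\mathcal S$ has conditional probability at least $e^{-CKD}$.

Let $\theta_a$ be the angle between the two sampled points of step $a$. Then $(s_a/2-6)\ell\le\theta_a\le7s_a\ell$. By (a), sampled points from different steps are at angle at least $\ell|t_a-t_b|/2$. Also $\sum_{a\ne b}s_a^2/|t_a-t_b|^2\le C$ for each $b$, because the intervals of radius $s_a^2$ about the $t_a$ are disjoint. All angles involved are at most $\pi/2$.

Number the sampled pairs consecutively as $(2a-1,2a)$, and apply Lemma C1 to the normalized probes $u_i$. On $\mathcal S$ we have $\sum_{i<2a}|\langle e_i,u_{2a}\rangle|^2\ge1/2$. Hence
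$$\frac12\sum_a\sin^2\theta_a\le\sum_iw_i\sum_{a:\,2a>i}\frac{\sin^2\theta_a}{\sin^2\theta(y_i,y_{2a})}\le C\mathcal F(Q).$$
Thus $\mathcal S$ implies $\mathcal F\ge c\ell^2(\sum s_a^2-CK)$. Lemma C2 now gives
$$\mathbb P(\mathcal R,\ \text{some path has this record})\le\exp\Big(CKD-cD\sum_as_a^2\Big).\tag{C5}$$
The constants in Eqs. (C4) and (C5) do not depend on $A$. By (b), the sum over all records is at most $e^{-KD}$ when $A$ is large. ∎

## APPENDIX D: UPPER BOUND IN THEOREM 2

Use the chart $y(x)=(\sqrt{1-\ell^2|x|^2},\ell x)$. We show that, w.o.p., any two points with $|x|<\delta$ at which $E_n$ is simple satisfy $d_n\le C$. Here $\delta$ is a small constant. Rotation invariance and a union bound along the great circle then give Eq. (5).

### 1. Control of low-rank perturbations

Let $P$ project on the levels of $H_0$ in $[\gamma-\Gamma,\gamma+\Gamma]$. On the event of Lemma A1 for $H_0$, its rank $k$ is at most $Cm$, with $C$ independent of $\epsilon_0$. Define
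$$W_\alpha=PH_\alpha P/\ell,\qquad W(v)=\sum_{\alpha\ge1}v_\alpha W_\alpha,\qquad(\mathcal BX)_\alpha=\frac mD\,\mathrm{tr}(W_\alpha X).$$
For small $\epsilon_0$, w.o.p., every Hermitian $X$ on $\mathrm{ran}P$ of rank at most four satisfies
$$\|W(\mathcal BX)-X\|\le\|X\|_2/40,\qquad|\mathcal BX|\le\|X\|_2 .\tag{D1}$$

This is a restricted isometry property, as in Ref. [21]. To prove it, note that for unit vectors $a,b\in\mathrm{ran}P$ the quantity
$$\frac mD\sum_\alpha\langle a,W_\alpha a\rangle\langle b,W_\alpha b\rangle-|\langle a,b\rangle|^2$$
is an average of $D$ independent centered subexponential variables. Its modulus exceeds $1/320$ with probability at most $2e^{-cD}$. Two $\frac14$-nets contain at most $9^{4k}$ pairs. For small $\epsilon_0$, the supremum over $a,b$ is therefore at most $1/80$ w.o.p.

Diagonalizing $X$ gives the first bound in Eq. (D1). The second follows from $|\mathcal BX|^2=\epsilon_0\,\mathrm{tr}[XW(\mathcal BX)]$. We now fix $\epsilon_0$.

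### 2. Effective Hamiltonian

Regard $d\mathcal G(x)$ as a linear map from $\mathbb R^D$ to matrices with the operator norm. Lemma A2, polarization and a net of directions give, in $L^{2D}$ on $\mathcal R$,
$$\|d\mathcal G(0)\|\le C,\qquad\|d\mathcal G(x)-d\mathcal G(x')\|\le C|x-x'|\quad(|x|,|x'|\le1).$$
Chain over $2^{-j}r$-nets of the ball $|x|\le r$, which have at most $(3\cdot2^j)^D$ points. The resulting sum $\sum_j(3\cdot2^j)^{1/2}2^{-j}$ converges. By Markov's inequality, for each fixed $r\le1$, w.o.p.,
$$\|d\mathcal G(0)\|\le C,\qquad\sup_{|x|\le r}\|d\mathcal G(x)-d\mathcal G(0)\|\le Cr,\tag{D2}$$
where $C$ does not depend on $r$.

Put $\mathsf H(x,\mu)=(H(y(x))-\gamma)/\Gamma-\mu$ and $\bar P=1-P$. Then $\mathcal G\mathsf H=1+(i-\mu)\mathcal G$. At $(x,\mu)=(0,0)$, the matrix $T=\mathcal G(\mathsf H\bar P-P)$ is normal, and its eigenvalues have modulus at least $1/\sqrt2$. Hence $\|T^{-1}\|\le2$ for $|x|,|\mu|\le r$, if $r$ is small. In particular, $\bar P\mathsf H\bar P$ is invertible on $\mathrm{ran}\bar P$ and has constant inertia.

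Define maps on $\mathrm{ran}P$ by
$$h=-PT^{-1}\mathcal G\mathsf HP,\qquad\Psi=P-\bar PT^{-1}\mathcal G\mathsf HP .$$
They satisfy $P\Psi=P$ and $\mathsf H\Psi=h$. Thus $h$ is the Hermitian Schur complement of $\bar P\mathsf H\bar P$, and $\ker\mathsf H=\Psi\ker h$.

Both maps are rational functions of $(\mathcal G,\mu)$ with bounded first and second derivatives. They are therefore $C$-Lipschitz in $(x,\mu)$. At the origin, $dh(v,\nu)=W(v)-\nu$. By Eq. (D2), we can fix $r$ so that
$$\|dh(x,\mu)(v,\nu)-W(v)+\nu\|\le(|v|+|\nu|)/40\qquad(|x|,|\mu|\le r).\tag{D3}$$
Choose $\delta\le r/8$ so that $\|h(x,\mu)-h(0,0)\|\le r/32$ for $|x|,|\mu|\le\delta$.

### 3. Prescribing the eigenvector

Let $\mathcal D$ consist of the pairs $(\psi,\zeta)$ in which $\psi\in\mathrm{ran}P$ is a unit vector with $|h(0,0)\psi|<r/16$, and $\zeta\in\mathbb R^D$ has $|\zeta|<\delta$. For Hermitian $M$, put
$$\pi_\psi M=M-(1-\psi\psi^\dagger)M(1-\psi\psi^\dagger).$$
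This matrix has rank at most two, and $\|\pi_\psi M\|_2\le\sqrt2|M\psi|$. Define
$$\mathcal E=h(\zeta+\mathcal BX,\mu)-h(\zeta,0)-X+\mu .$$
By Eqs. (D1) and (D3), $\mathcal E$ is $\frac1{20}$-Lipschitz in each of $X$ and $\mu$, for $X$ of rank at most two, $\|X\|_2\le r/2$ and $|\mu|\le r/8$. In particular, $\|\mathcal E\|\le r/32$ there.

For $X\in\mathrm{ran}\,\pi_\psi$, the equation $h(\zeta+\mathcal BX,\mu)\psi=0$ is equivalent to
$$X=\mu\psi\psi^\dagger-\pi_\psi h(\zeta,0)-\pi_\psi\mathcal E .\tag{D4}$$
The right side maps the ball $\|X\|_2\le r/2$ into itself and contracts by a factor at most $1/10$. There is therefore a unique solution $X(\psi,\zeta,\mu)$. It is $C$-Lipschitz in all variables and $2$-Lipschitz in $\mu$.

At $x=\zeta+\mathcal BX$, the vector $\Psi\psi$ is thus an exact eigenvector with energy $\gamma+\Gamma\mu$. It has norm at least one and is $C$-Lipschitz in $(\psi,\zeta,\mu)$.

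### 4. Keeping the level index

Let $\beta_1\le\dots\le\beta_{k-1}$ be the eigenvalues of $h(x,\mu)$ on $\psi^\perp$. There it equals the compression of $h(\zeta,0)+\mathcal E-\mu$. Each $\beta_i$ therefore decreases in $\mu$ at rate at least $1/2$.

Let $j$ count the levels of $H_0$ in the window whose index is below $n$. By additivity of inertia, $\gamma+\Gamma\mu$ is a simple $n$th level exactly when
$$\beta_j<0<\beta_{j+1}.\tag{D5}$$
The $(j+1)$th eigenvalue of $h(\zeta,0)$ has modulus at most $r/16$. Interlacing gives $\beta_j<0$ at $\mu=r/8$, and $\beta_{j+1}>0$ at $\mu=-r/8$.

Within $[-r/8,r/8]$, put $\mu_-=\inf\{\mu:\beta_j<0\}$ and $\mu_+=\sup\{\mu:\beta_{j+1}>0\}$. These functions are $C$-Lipschitz on $\mathcal D$. They satisfy $\mu_-\le\mu_+$, and Eq. (D5) holds strictly between them. Equality $\mu_-=\mu_+$ forces an eigenvalue of multiplicity $q\ge3$.

By transversality, almost surely the points $x$ with an eigenvalue of multiplicity $q$ form a semialgebraic set of dimension at most $D+1-q^2$. At such a point, $\psi$ has $2q-1$ real parameters, $X\in\mathrm{ran}\,\pi_\psi$ has $2k-1$, and $\zeta=x-\mathcal BX$. Since $\dim\mathcal D=D+2k-1$, the closed set $\{\mu_-=\mu_+\}$ lies in a semialgebraic set of codimension at least $q(q-2)\ge3$.

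Now take $x_0,x_1$ with $|x_i|<\delta$ and $E_n$ simple. Their rescaled energies $\mu_i$ are $o(1)$. Let $\psi_i$ be unit vectors in $\ker h(x_i,\mu_i)$, with phases chosen so that $\langle\psi_0,\psi_1\rangle\ge0$. Then $|h(0,0)\psi_i|\le r/32$. At $(\psi_i,x_i,\mu_i)$ the solution of Eq. (D4) is $X=0$, and $\mu_-<\mu_i<\mu_+$.

Interpolate $\zeta$ linearly from $x_0$ to $x_1$, and $\psi$ along the normalized chord from $\psi_0$ to $\psi_1$. This path stays in $\mathcal D$ and has bounded length. Perturb it slightly, keeping its endpoints, to avoid $\{\mu_-=\mu_+\}$. Finally set $\mu=(1-\tau)\mu_-+\tau\mu_+$, where $\tau\in(0,1)$ interpolates linearly between the values that give $\mu_0$ and $\mu_1$.

The result is a path from $x_0$ to $x_1$ on which $E_n$ is simple and its eigenvector has length at most $C$. ∎

## APPENDIX E: PROOF OF PROPOSITION 3

(i) The mean of $g^{\rm F}(v,v)$ does not depend on $D$. Take $D=1$ in Eqs. (B1) and (B4). The exceptional events are negligible by Lemma A3 and Hölder's inequality, and the stated mean follows.

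For general $D$, the near pairs with $j-i\le\sqrt D/L$ contribute a form of real rank at most $2D/L^2$. By Lemma A3, the other near pairs contribute a form whose trace has mean at most $CDN\log L$ on $\mathcal R$. With probability tending to one, all but $o(D)$ eigenvalues of $g^{\rm near}$ are therefore $o(NL)$. Equation (B1) gives the claim.

(ii) The mean equals $N^{-1}\sum_{j\ne n}\mathbb E(E_j-E_n)^{-2}$. It is at most $CN$ by Lemma A3, and at least $cN$ by the gap law of Ref. [18].

W.o.p. the nearest $2D$ levels lie within $CD/N$ of $E_n$. Their transition amplitudes form a $2D\times D$ Gaussian matrix, whose least singular value is w.o.p. at least $c\sqrt{D/N}$. Hence $g^{(n)}\ge cN/D$.

Conversely, the levels with $|j-n|\le D/16$ contribute a form of real rank at most $D/4$. By Lemma A1, the remaining form has trace at most $CN$ w.o.p. The median eigenvalue is therefore at most $CN/D$. ∎
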